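# Fair k-Center without Violations: A Polylogarithmic Approximation for a Fixed Number of Groups with Positive Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-center under the fair representational constraint. The points form $\ell$ disjoint groups, and the share of group $i$ in every cluster must lie in a given interval $[\alpha_i,\beta_i]$. For general intervals, the known polynomial-time constant-factor algorithms violate this constraint.

For every fixed $\ell$ and arbitrary intervals with positive lower bounds, we give a randomized polynomial-time $O(\log^5 n)$-approximation that satisfies the constraint exactly. The intervals are part of the input, and the factor does not depend on them. Lower bounds equal to zero are allowed under a non-degeneracy condition, which then enters the factor. We also show that mergeability and convexity alone do not give such a result. With three groups and positive lower bounds, adding one interval constraint on the average of a group-dependent score makes the problem NP-hard to approximate within $k^{1-\epsilon}$.

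**Keywords and phrases** fair clustering, $k$-center, mergeable constraints, approximation algorithm, tree cut sparsifier

## 1 Introduction

In the *$k$-center* problem, we are given $n$ points in a metric space. We must assign them to at most $k$ centers so that the largest distance from a point to its center is minimized. In *Fair $k$-Center*, the points are divided into $\ell$ disjoint groups, and the share of group $i$ in each cluster must lie between given numbers $\alpha_i$ and $\beta_i$. This *fair representational* constraint is due to Bercea et al. [7] and Bera et al. [6], and extends the two-group model of Chierichetti et al. [9].

The constraint is *mergeable*: the union of two disjoint fair clusters is fair. For the sum-of-radii objective, mergeability is enough for a constant factor in time FPT in $k$. The algorithm of Carta et al. [8] for that objective needs an approximation for $k$-center under the same constraint. Bandyapadhyay and Chen [3] removed this requirement. They pointed out that the removal matters because no approximation algorithm was known for Fair $k$-Center.

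For $k$-center, merging gives only the factor $O(k)$ (Observation 3), since a chain of $k$ clusters can be $k$ times longer than each of its members. The natural LP does not help either, as its integrality gap is $\Omega(n)$ [7]. The difficulty is arithmetic. A cluster of size $s$ has room for $\lfloor\beta_i s\rfloor$ points of group $i$, and these rounding losses add up over many clusters. An algorithm must therefore choose the exact sizes of far-apart clusters together, while moving each point only a short distance.

### 1.1 Our Contributions

Our main result is a polylogarithmic approximation with no violation. For $I\subseteq[\ell]$, write $\bar I=[\ell]\setminus I$ and $\alpha(I)=\sum_{i\in I}\alpha_i$, and use the same notation for other vectors. Let $Z=\{i:\alpha_i=0\}$. Set $\eta=1$ if $Z=\emptyset$, and otherwise set
$$\eta=\min\Big\{\min_{i\in Z}\beta_i,\ \min_{I\subseteq[\ell]}|\beta(I)+\alpha(\bar I)-1|\Big\}.$$

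▶ **Theorem 1.** *Fix the number $\ell$ of disjoint groups. If all lower bounds $\alpha_i$ are positive, Fair $k$-Center has a randomized $O(\log^5 n)$-approximation algorithm that runs in $n^{O(2^\ell)}$ time and never violates the constraint. More generally, whenever $\eta>0$, the algorithm achieves the factor $O((\log n+1/\eta)\log^4 n)$. The hidden constants depend only on $\ell$.*

With positive lower bounds, there is no further restriction on the intervals. They may be arbitrarily narrow and have arbitrary denominators. The ratio $\beta_i/\alpha_i$ may also be arbitrarily large. For example, $\alpha_i=1/n$ asks only that group $i$ be present in every cluster. The general statement covers instances with upper bounds only [1], provided that the upper bounds are bounded away from $0$ and their subset sums are bounded away from $1$.

The algorithm computes cluster sizes by dynamic programming on a tree that approximates the cuts of a graph. The obstacle is that each group has its own graph. A surplus of group $i$ can be passed along a chain of clusters only by shifting points of group $i$, so the capacity of the chain depends on the local density of that group. These densities can differ by polynomial factors, and a single tree cannot in general approximate several unrelated graphs. We work instead with a dual condition on *labelings* by sets of groups. The distance between labels comes from a submodular function and is the same everywhere in the space, so one graph suffices.

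Our second result shows that this structure of the constraint is essential.

▶ **Theorem 2.** *Consider Fair $k$-Center with three disjoint groups and positive lower bounds, where in addition each group has an integer score and the average score of each cluster must lie in a given interval. For every $\epsilon>0$, this problem has no polynomial-time $k^{1-\epsilon}$- or $n^{1/2-\epsilon}$-approximation unless P = NP.*

The constraint in Theorem 2 is mergeable, and it is defined by homogeneous linear inequalities on three counts. Hence the factor $O(k)$ obtained by merging is essentially optimal for such constraints.

We do not obtain a constant factor in Theorem 1. We also do not obtain a polylogarithmic factor when some lower bound is zero and $\eta$ is zero or very small.

### 1.2 Related Work

Chierichetti et al. [9] gave a constant factor for two groups whose ratio must lie between $1/t$ and $t$ for an integer $t$. Rösner and Schmidt [21] and Bercea et al. [7] gave constant factors when every cluster must have exactly the global proportions. For general intervals, the algorithms in [1, 6, 7] allow an additive violation, as does the recent algorithm of Funk et al. [12]. Arutyunova et al. [2] obtain exact ratios by discarding outliers. For general intervals without violation, we know of no published polynomial-time factor better than $O(k)$.

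The closest result to Theorem 1 is due to Dai, Makarychev and Vakilian [11]. They give an $O(\log k)$-approximation for fair $k$-median in $n^{O(\ell)}$ time by dynamic programming on a random tree. Their tree preserves distances in expectation, which does not control a maximum distance. FPT approximations for fair $k$-median and $k$-means appear in [5]. The pairwise fairness constraint is studied in [4, 23].

For sum of radii under mergeable constraints, Grandoni, Gupta and Yadav [14] improved the FPT factor $4+\epsilon$ of [3] to $2+\epsilon$. They also gave a PTAS for the unconstrained problem [15].

We use several known tools: tree cut sparsifiers [19, 20], the rounding of Shmoys and Tardos [22], region growing [17], and exponential smoothing as in [18]. Our dual condition has the form of a metric labeling problem [16]. The hardness proof simulates a degree constraint with a gap, as in the general factor problem [10].

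**Roadmap.** Section 2 introduces notation and basic facts. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 Preliminaries

Let $P=P_1\cup\dots\cup P_\ell$ be a set of $n$ points with metric $d$. Several points may share a location. We write $B(c,r)=\{p\in P:d(c,p)\le r\}$. A set $C\subseteq P$ is *fair* if $\alpha_i|C|\le|C\cap P_i|\le\beta_i|C|$ for all $i$, where $0\le\alpha_i\le\beta_i\le1$ are rational. A solution consists of at most $k$ centers in $P$ and an assignment of the points to them whose clusters are fair. Let $\mathrm{OPT}$ be the optimal radius.

By mergeability, a solution exists exactly when $P$ is fair, and we assume this. Logarithms are to base 2. Running times omit a polynomial factor in the encoding length of the numbers.

▶ **Observation 3.** *Under any mergeable constraint, a partition of $P$ into feasible sets of diameter at most $D'$ can be turned in polynomial time into a solution of radius at most $2\,\mathrm{OPT}+D'$. In particular, if feasibility can be tested in polynomial time, there is an $O(k)$-approximation.*

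**Proof.** Compute $k$ centers that cover $P$ within distance $2\,\mathrm{OPT}$ [13]. Assign each part to the center nearest to one of its points. For the second claim, guess $\mathrm{OPT}$ and join all pairs of points at distance at most $2\,\mathrm{OPT}$. Each component is a union of at most $k$ optimal clusters, so it is feasible and has diameter $O(k)\cdot\mathrm{OPT}$. ◀

**Rank functions.** Define
$$f(I)=\min\{\beta(I),\,1-\alpha(\bar I)\}=\alpha(I)+\min\{\beta(I)-\alpha(I),\,1-\alpha([\ell])\}.$$
The second form shows that $f$ is monotone and submodular, with values in $[0,1]$.

For an integer $s\ge1$, let $l_i=\lceil\alpha_is\rceil$ and $u_i=\lfloor\beta_is\rfloor$. Call $s$ *admissible* if $l_i\le u_i$ for all $i$ and $l([\ell])\le s\le u([\ell])$. For admissible $s$, define
$$f_s(I)=\min\{u(I),\,s-l(\bar I)\}.$$
This function is monotone, takes values in $[0,s]$, and satisfies
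$$s f(I)-\ell\le f_s(I)\le s f(I).\tag{1}$$
If a fair set has size $s\ge1$ and group counts $x=(x_1,\dots,x_\ell)$, then $s$ is admissible and $x(I)\le f_s(I)$ for all $I$.

The next lemma is needed only when $Z\ne\emptyset$.

▶ **Lemma 4.** *Let $s\ge2\ell/\eta$ be admissible, and let $I\subseteq J$ with $J\setminus I\subseteq Z$. Then*
$$\tfrac12 s\,(f(J)-f(I))\le f_s(J)-f_s(I)\le 2s\,(f(J)-f(I)).$$

**Proof.** Assume $I\ne J$, and let $g=\beta(I)+\alpha(\bar I)-1$. Then $|g|\ge\eta$, $\alpha(\bar I)=\alpha(\bar J)$ and $l(\bar I)=l(\bar J)$.

If $g\ge\eta$, then $u(I)+l(\bar I)\ge s(1+\eta)-\ell\ge s$. So the second term attains the minimum in the definitions of $f$ and $f_s$, at both $I$ and $J$. Both differences are then zero.

If $g\le-\eta$, then $f(J)-f(I)=\min\{\beta(J\setminus I),-g\}\ge\eta$. By (1), $f_s(J)-f_s(I)$ differs from $s(f(J)-f(I))$ by at most $\ell\le s\eta/2$. ◀

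**Distances between labels.** A *label* is a subset of $[\ell]$. In analogy with the variation of information, define
$$\delta(I,J)=2f(I\cup J)-f(I)-f(J).$$
Monotonicity and submodularity give
$$f(I\cup K)-f(I)\le\big(f(I\cup J)-f(I)\big)+\big(f(J\cup K)-f(J)\big).$$
Adding the same inequality with $I$ and $K$ exchanged shows that $\delta$ is a pseudometric. Monotonicity also gives
$$f(I\cup\{i\})-f(I)\le\delta(I,J)\quad\text{if } i\in J,\tag{2}$$
$$\delta(I,J)\le2\big(f(I^+)-f(I^-)\big)\quad\text{if } I^-\subseteq I\cap J\text{ and }I\cup J\subseteq I^+.\tag{3}$$

Fix a minimum spanning tree on the $2^\ell$ labels under $\delta$, and let $\tau$ be its path metric. Each edge on the tree path from $I$ to $J$ has length at most $\delta(I,J)$. Hence $\delta\le\tau\le2^\ell\delta$.

**Tree cut sparsifiers.** We use the following result, which is the only source of randomness in our algorithm.

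▶ **Theorem 5** (Räcke and Shah [20])**.** *Let $H$ be a connected graph on a set $V$ of at most $n$ vertices, with positive edge weights of polynomially bounded ratio. In polynomial time one can compute, with high probability, a weighted tree $T$ with leaf set $V$ such that for all $S\subseteq V$,*
$$\mathrm{cut}_H(S)\le\mathrm{mincut}_T(S,V\setminus S)\le q\cdot\mathrm{cut}_H(S),$$
*where $q=q(n)=O(\log^{1.5}n\log\log n)$.*

After suppressing nodes of degree two, $T$ has $O(n)$ nodes.

## 3 A Polylogarithmic Approximation Algorithm

We guess $D=2\,\mathrm{OPT}$. If $D=0$, grouping the points by location is optimal. Otherwise we scale the metric so that $D=1$. Then $P$ has a partition $\mathcal O$ into nonempty fair sets of diameter at most $1$. By Observation 3, it suffices to find a fair partition of small diameter, with any number of parts.

Join two points if their distance is at most $1$. Each component of this graph is a union of sets of $\mathcal O$, so we treat the components separately. In Sections 3.1–3.4, $P$ denotes one component and $n=|P|$. Set
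$$r_0=\lceil3\ell/\eta\rceil,\qquad\Delta=r_0+\lceil\log n\rceil+2.$$
If $P$ has diameter at most $4\Delta$, we output it as a single part. Assume from now on that its diameter is larger.

The algorithm has four steps. (1) Choose sites at which the parts will be formed. (2) Write down a condition on the sizes of the parts. (3) Find sizes that satisfy a tree version of the condition. (4) Assign the points by a maximum flow.

### 3.1 Choosing the Sites

Let $m(p)=|B(p,1)|$, and scan the points in order of nonincreasing $m(p)$. A point becomes a *site* if its distance from all earlier sites exceeds $2\Delta$. Let $V$ be the set of sites. Each point $p$ has a *home* $h(p)\in V$ with
$$d(p,h(p))\le2\Delta\quad\text{and}\quad m(h(p))\ge m(p).$$

For each site $c$, choose an integer $r_c\in[r_0,r_0+\lceil\log n\rceil]$ with $|B(c,r_c+1)|\le2|B(c,r_c)|$. Such an integer exists because no ball has more than $n$ points. Call $K_c=B(c,r_c)$ the *core* of $c$, and let $K_c^+=B(c,r_c+1)$. The sets $K_c^+$ are pairwise disjoint.

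▶ **Observation 6.** *Each core has at least $2\ell/\eta$ points, and at least $\ell$ points of every group $i\notin Z$.*

**Proof.** Some point is at distance more than $\Delta$ from $c$. Take a simple path from $c$ to it with steps of length at most $1$. The first $r_0$ points of the path lie in $K_c$, which gives the first claim.

For each $j=0,\dots,\ell-1$, the path has a point whose distance from $c$ lies in $[3j,3j+1]$. These points belong to distinct sets of $\mathcal O$, and those sets lie in $B(c,3\ell)\subseteq K_c$. Each of them contains a point of every group with a positive lower bound. ◀

Let $w_c=|h^{-1}(c)|$. Let $w_c'$ be the number of points of $h^{-1}(c)$ that lie in none of the sets $K_a^+$, $a\in V$. Define
$$s_c^-=\max\{|K_c|,w_c'\},\qquad s_c^+=3|K_c|+w_c.$$
Note that $\sum_cs_c^+\le4n$.

▶ **Lemma 7.** *There is a map $\sigma:P\to V$, constant on each set of $\mathcal O$, such that for all sites $c$ and points $p$,*
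$$K_c\subseteq\sigma^{-1}(c),\qquad s_c^-\le|\sigma^{-1}(c)|\le s_c^+,\qquad d(h(p),\sigma(p))\le5\Delta.$$

**Proof.** A set of $\mathcal O$ that meets $K_c$ lies in $K_c^+$, so it meets no other core. Send it to $c$. These sets give $c$ between $|K_c|$ and $2|K_c|$ points.

Assign every other set $O$ fractionally, giving $c$ the fraction $|O\cap h^{-1}(c)|/|O|$ of it. The resulting load $F_c$ lies in $[w_c',w_c]$. If the fraction is positive, then some $p\in O$ has home $c$, and so $|O|\le m(p)\le m(c)\le|K_c|$.

We round as in [22]. At each site, order the fractionally assigned sets by nonincreasing size and pour their fractions into consecutive slots of capacity one. By the integrality of bipartite matching, there is a matching within the support that covers every set and every full slot.

The set matched to slot $j+1$ is no larger than the fractional load of slot $j$. The set matched to a full slot $j$ is no smaller than the fractional load of slot $j+1$. So the rounded load is within $|K_c|$ of $F_c$. Adding the two contributions gives the bounds on $|\sigma^{-1}(c)|$.

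Finally, $d(p,\sigma(p))\le2\Delta+1$ in both cases, so $d(h(p),\sigma(p))\le5\Delta$. ◀

### 3.2 A Condition on the Sizes

Let $M=\lceil\log(256\,\ell\,2^\ell qn^2)\rceil$. For sites $c$ and $a$, define
$$\omega(c,a)=2^{-\min\{M,\lfloor d(c,a)/(5\Delta)\rfloor\}},\qquad\pi(c,a)=\frac{\omega(c,a)}{\sum_{b\in V}\omega(c,b)}.$$
Moving $c$ by at most $5\Delta$ changes the numerator and the denominator by a factor of at most $2$ each. Thus
$$d(c,c')\le5\Delta\ \Longrightarrow\ \pi(c',a)\le4\pi(c,a).\tag{4}$$
Call $a$ *far* from $c$ if $d(c,a)>5\Delta M$. Since $\omega(c,c)=1$,
$$\sum_{a\text{ far from }c}\pi(c,a)\le n2^{-M}.\tag{5}$$

Give each point $p$ a random site $a_p$. If $p\in K_c$, let $a_p=c$. If $p$ is in no core, draw $a_p$ from $\pi(h(p),\cdot)$. The algorithm uses only the expected counts
$$y_{a,i}=\sum_{p\in P_i}\Pr[a_p=a].$$

Let $H$ be the complete graph on $V$ in which $\{c,a\}$ has weight $8\ell\,(s_c^+\pi(c,a)+s_a^+\pi(a,c))$. A *labeling* $\lambda$ gives each site a label. Its cost in $H$ is
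$$\mathrm{cost}(\lambda)=8\ell\sum_{c,a\in V}s_c^+\,\pi(c,a)\,\delta(\lambda(c),\lambda(a)).$$

The next lemma is the step that lets one graph serve all groups.

▶ **Lemma 8.** *The sizes $s_c=|\sigma^{-1}(c)|$ from Lemma 7 are admissible, and every labeling $\lambda$ satisfies*
$$\sum_{c\in V}y_c(\lambda(c))\le\sum_{c\in V}f_{s_c}(\lambda(c))+\mathrm{cost}(\lambda).$$

**Proof.** Each set $\sigma^{-1}(c)$ is fair by mergeability, so its size is admissible. The left side is the expected number of points $p$ whose group belongs to $\lambda(a_p)$. We bound the contribution of $\sigma^{-1}(c)$ to this expectation, for each $c$.

Let $x$ be the vector of group counts of $\sigma^{-1}(c)$, and let $s=s_c$ and $I=\lambda(c)$. For $i\notin I$, put
$$\theta_i=\min\Big\{1,\ 4\sum_{a:\,i\in\lambda(a)}\pi(c,a)\Big\},\qquad\gamma_i=f(I\cup\{i\})-f(I).$$
Let $b_i=0$ for $i\in Z$, and $b_i=\ell$ otherwise.

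Consider a group $i\notin I$. At least $b_i$ of its points in $\sigma^{-1}(c)$ lie in $K_c$, and these contribute nothing. By (4), each of the others contributes at most $\theta_i$. So the contribution of $\sigma^{-1}(c)$ is at most
$$x(I)+\sum_{i\notin I}\theta_i(x_i-b_i).\tag{6}$$

We claim that for every $W\subseteq\bar I$,
$$x(I)+\sum_{i\in W}(x_i-b_i)\le f_s(I)+2s\big(f(I\cup W)-f(I)\big)\le f_s(I)+2s\sum_{i\in W}\gamma_i.\tag{7}$$
The second inequality is submodularity. For the first, there are two cases.

- If $W\subseteq Z$, the left side is at most $f_s(I\cup W)$. Lemma 4 applies because $s\ge|K_c|\ge2\ell/\eta$.
- Otherwise the left side is at most $sf(I\cup W)-\ell$. By (1), this is at most $f_s(I)+s(f(I\cup W)-f(I))$.

Now take $W=\{i\notin I:\theta_i>t\}$ for $t$ uniform in $[0,1]$, and average (7). It follows that (6) is at most $f_s(I)+2s\sum_{i\notin I}\theta_i\gamma_i$. By (2),
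$$\sum_{i\notin I}\theta_i\gamma_i\le4\ell\sum_a\pi(c,a)\,\delta(I,\lambda(a)).$$
Using $s\le s_c^+$ and summing over $c$ completes the proof. ◀

### 3.3 Computing the Sizes on a Tree

Let $T$ be the tree given by Theorem 5 for $H$, with weights $w_T$. For a labeling $\lambda$ of the sites, let $\mathrm{ext}(\lambda)$ be the minimum of
$$\sum_{uv\in E(T)}w_T(uv)\,\tau(\lambda(u),\lambda(v))$$
over all extensions of $\lambda$ to the nodes of $T$.

▶ **Lemma 9.** $\mathrm{cost}(\lambda)\le\mathrm{ext}(\lambda)\le2^\ell q\cdot\mathrm{cost}(\lambda)$.

**Proof.** Root the spanning tree on the labels. For an edge $e$ of that tree, let $|e|$ be its length, and let $S_e$ be the set of sites whose label lies below $e$. The sum $\sum_e|e|\,\mathrm{cut}_H(S_e)$ equals $\mathrm{cost}(\lambda)$ with $\tau$ in place of $\delta$. So it lies between $\mathrm{cost}(\lambda)$ and $2^\ell\mathrm{cost}(\lambda)$. By Theorem 5, it suffices to prove
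$$\mathrm{ext}(\lambda)=\sum_e|e|\,\mathrm{mincut}_T(S_e,V\setminus S_e).$$

In any extension, the nodes with labels below $e$ form a cut separating $S_e$ from $V\setminus S_e$. This proves "$\ge$".

For the converse, let $U_e\supseteq S_e$ be the inclusion-minimal side of a minimum such cut.

- If $e$ lies below $e'$, then $U_e\cap U_{e'}$ and $U_e\cup U_{e'}$ are feasible for $e$ and $e'$, respectively. Submodularity of cuts and minimality give $U_e\subseteq U_{e'}$.
- If neither edge lies below the other, then $U_e\setminus U_{e'}$ and $U_{e'}\setminus U_e$ are feasible. Posimodularity of cuts and minimality give $U_e\cap U_{e'}=\emptyset$.

Hence, for each node $u$, the edges $e$ with $u\in U_e$ form a possibly empty path from the root label. Label $u$ by the end of that path. This extends $\lambda$ and attains the claimed value. ◀

Call $(s_c)_{c\in V}$ a *size vector* if $\sum_cs_c=n$ and each $s_c$ is admissible and at least $s_c^-$. Define
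$$\mathcal E(s)=\min_\lambda\Big[\sum_{c\in V}\big(f_{s_c}(\lambda(c))-y_c(\lambda(c))\big)+\mathrm{ext}(\lambda)\Big].$$

▶ **Lemma 10.** *A size vector with $\mathcal E(s)\ge-1/4$ can be computed in $n^{O(2^\ell)}$ time.*

**Proof.** By Lemmas 7–9, some size vector has $\mathcal E(s)\ge0$.

The quantity $\mathcal E(s)$ is a minimum, over labelings of all nodes of $T$, of a sum with one term per leaf and one per edge. Round each term up to a multiple of $1/(8|V(T)|)$. The rounded minimum $\hat{\mathcal E}(s)$ lies in $[\mathcal E(s),\mathcal E(s)+1/4]$. It suffices to find a size vector with $\hat{\mathcal E}(s)\ge0$.

Root $T$. Consider a node $u$ and a choice of allowed sizes for the sites in its subtree, with total at most $n$. Let $G_u(I)$ be the minimum of the rounded terms in the subtree, over labelings that give $u$ the label $I$. The *signature* of the choice consists of its total size and the table $G_u$.

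Each entry of $G_u$ is at least $-n$, because $y$ has total mass $n$. It is at most $n+1$, as the constant labeling shows. Thus there are $n^{O(2^\ell)}$ possible signatures.

We compute the attainable signatures from the leaves upward, keeping one choice of sizes for each. The children of $u$ are added one at a time. Adding a child $v$ adds its total size to that of $u$, and increases $G_u(I)$ by
$$\min_J\big[G_v(J)+\text{the rounded value of }w_T(uv)\tau(I,J)\big].$$
This update depends only on the two signatures. At the root, we select a signature with total size $n$ and no negative entry. ◀

### 3.4 Assigning the Points

We first state the Hall condition for filling sites of given sizes.

▶ **Lemma 11.** *Let $s$ be a size vector and $R\ge0$. Suppose that every $S\subseteq P$ satisfies*
$$|S|\le\sum_{c\in V}f_{s_c}\big(\{i:d(c,S\cap P_i)\le R\}\big).\tag{8}$$
*Then in polynomial time we can assign each point to a site within distance $R$ so that every site receives a fair set.*

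**Proof.** Let $l_{c,i}=\lceil\alpha_is_c\rceil$ and $u_{c,i}=\lfloor\beta_is_c\rfloor$. Build a network with the following arcs:

- from the source to each point, with capacity $1$;
- from $p\in P_i$ to a node $(c,i)$ whenever $d(p,c)\le R$, with infinite capacity;
- from $(c,i)$ to the sink, with capacity $l_{c,i}$;
- from $(c,i)$ to a node $\hat c$, with capacity $u_{c,i}-l_{c,i}$;
- from $\hat c$ to the sink, with capacity $s_c-l_c([\ell])$.

Consider a finite cut whose source side contains exactly the points $S$. Let $I$ be the set of groups $i$ for which $(c,i)$ is on the source side. Then $I$ contains the set that appears for $c$ in (8). The cut arcs belonging to $c$ have capacity at least
$$l_c(I)+\min\{u_c(I)-l_c(I),\ s_c-l_c([\ell])\}=f_{s_c}(I).$$
The cut also contains $n-|S|$ source arcs. By monotonicity and (8), its capacity is at least $n$.

So there is an integral flow of value $n$. The arcs into the sink have total capacity $n$, and hence are saturated. Site $c$ therefore receives $s_c$ points, of which between $l_{c,i}$ and $u_{c,i}$ belong to group $i$. ◀

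It remains to remove the additive term $\mathrm{ext}(\lambda)$ from our condition by enlarging the radius. Set
$$\rho=5\Delta(M+1),\quad\Gamma=384\,\ell\,2^\ell q,\quad t=\lfloor2\Gamma\log(8n+1)\rfloor+1,\quad R=6t\rho.$$

▶ **Lemma 12.** *Every size vector with $\mathcal E(s)\ge-1/4$ satisfies (8) for this value of $R$.*

**Proof.** Fix $S\subseteq P$. For an integer $j\ge0$ and a point $v$, let
$$I_j(v)=\{i:d(v,S\cap P_i)\le j\rho\}.$$
If $d(u,v)\le\rho$ and $j\ge1$, then $I_{j-1}(u)\subseteq I_j(v)\subseteq I_{j+1}(u)$. Define
$$\mathrm{dem}(j)=\sum_i|\{p\in P_i:i\in I_j(p)\}|,\qquad\mathrm{cap}(j)=\sum_{c\in V}f_{s_c}(I_j(c)),\qquad\mu(j)=\sum_{p\in P}f(I_j(p)).$$
All three are nondecreasing in $j$ and take values in $[0,n]$. The first two are integers, and $\mathrm{dem}(0)\ge|S|$. We must show that $|S|\le\mathrm{cap}(6t)$.

*Step 1: applying the condition.* Let $j\ge3$, and consider the labeling $\lambda(c)=I_j(c)$. By (5), $d(p,a_p)\le\rho$ except with probability at most $n2^{-M}$. Therefore
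$$\sum_cy_c(\lambda(c))\ge\mathrm{dem}(j-1)-\tfrac14.$$

To bound $\mathrm{cost}(\lambda)$, charge the weight $s_c^+$ to points: three units to each point of $K_c$, and one unit to each point of $h^{-1}(c)$. Each point receives at most four units in total. If $p$ is charged by $c$ and $a$ is not far from $c$, then both $c$ and $a$ are within distance $\rho$ of $p$. By (3),
$$\delta(\lambda(c),\lambda(a))\le2\big(f(I_{j+1}(p))-f(I_{j-1}(p))\big).$$
For far pairs we use $\delta\le2$ and (5). This gives
$$\mathrm{cost}(\lambda)\le64\ell\,\big(\mu(j+1)-\mu(j-1)\big)+64\ell n^22^{-M}.$$
Combining these bounds with $\mathcal E(s)\ge-1/4$, Lemma 9 and the choice of $M$, we obtain
$$\mathrm{dem}(j-1)-\mathrm{cap}(j)-\tfrac34\le\tfrac\Gamma6\big(\mu(j+1)-\mu(j-1)\big).\tag{9}$$

*Step 2: bounding the growth of $\mu$.* Map a point $p$ to $c$ if $p\in K_c^+$, and to $h(p)$ if it lies in no such set. Each point moves by at most $\rho$, and site $c$ receives at most $2|K_c|+w_c'\le3s_c$ points. Hence
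$$\mu(j+1)-\mu(j-1)\le3\sum_cs_c\big(f(I_{j+2}(c))-f(I_{j-2}(c))\big).$$

Fix $c$, and write $I=I_{j-2}(c)$ and $J=I_{j+2}(c)$.

- If $J\setminus I\subseteq Z$, the summand is at most $2(f_{s_c}(J)-f_{s_c}(I))$ by Lemma 4.
- Otherwise, the summand is at most $f_{s_c}(J)-f_{s_c}(I)+\ell$ by (1). Take $i\in J\setminus I$ with $i\notin Z$. By Observation 6, $K_c$ contains $\ell$ points of group $i$. Each of them is counted in $\mathrm{dem}(j+3)$ but not in $\mathrm{dem}(j-3)$.

The cores are disjoint, so summing over $c$ gives
$$\mu(j+1)-\mu(j-1)\le6\big[\mathrm{dem}(j+3)-\mathrm{dem}(j-3)+\mathrm{cap}(j+3)-\mathrm{cap}(j-3)\big].\tag{10}$$

*Step 3: region growing.* Suppose that $|S|\ge\mathrm{cap}(6t)+1$. For $0\le j\le6t$, let
$$\Phi(j)=\mathrm{dem}(j)-\mathrm{dem}(0)+\tfrac18,\qquad\Psi(j)=\mathrm{cap}(6t)-\mathrm{cap}(j)+\tfrac18.$$
Both lie in $[1/8,n+1/8]$. The function $\Phi$ is nondecreasing and $\Psi$ is nonincreasing.

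Let $j\in\{3,9,\dots,6t-3\}$. By our supposition, the left side of (9) is at least $\Phi(j-1)+\Psi(j)\ge\Phi(j-3)+\Psi(j+3)$. With (10), this gives
$$\Phi(j-3)+\Psi(j+3)\le\Gamma\big(\Phi(j+3)-\Phi(j-3)\big)+\Gamma\big(\Psi(j-3)-\Psi(j+3)\big).$$
So for each of these $t$ values of $j$,
$$\Phi(j+3)\ge(1+1/\Gamma)\,\Phi(j-3)\quad\text{or}\quad\Psi(j-3)\ge(1+1/\Gamma)\,\Psi(j+3).$$
Since $(1+1/\Gamma)^\Gamma\ge2$, each alternative holds for at most $\Gamma\log(8n+1)$ values. This contradicts the choice of $t$. ◀

### 3.5 The Algorithm and its Analysis

**Algorithm 1** Fair-$k$-Center$(P,k,\alpha,\beta)$.

1. For each value $D=2d(p,p')$ with $p,p'\in P$, do the following.
   - (a) Compute the components of the graph that joins points at distance at most $D$.
   - (b) Keep each component of diameter at most $4\Delta D$ as one part.
   - (c) In every other component, choose the sites, build $H$ and $T$, compute the sizes (Lemma 10), and assign the points (Lemma 11).
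   - (d) If all steps succeed and all parts are fair, merge the parts by Observation 3 and record the solution.
2. Return the best recorded solution, or a single cluster if none was recorded.

Every returned solution is fair. For $D=2\,\mathrm{OPT}$, Lemmas 10–12 show that all steps succeed whenever the tree constructions do. The parts then have diameter at most $2RD$, so the final radius is at most $(4R+2)\,\mathrm{OPT}$. For fixed $\ell$,
$$R=O(q\log n\cdot\Delta M)=O\big((\log n+1/\eta)\log^{3.5}n\log\log n\big).$$
There are $O(n^2)$ guesses. The dynamic program takes $n^{O(2^\ell)}$ time, and all other steps are polynomial. This proves the main theorem.

▶ **Theorem 1 (restated).** *For fixed $\ell$ and $\eta>0$, Fair $k$-Center has a randomized $O((\log n+1/\eta)\log^4n)$-approximation without violation that runs in $n^{O(2^\ell)}$ time. If all lower bounds are positive, the factor is $O(\log^5n)$.*

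## 4 Hardness of k-Center with a Score Constraint

We reduce from the restriction of Exact Cover by 3-Sets in which every element lies in exactly three sets. This problem is NP-complete [13]. The components of the incidence graph can be solved separately. So we may assume that this graph is connected and that there are $3t$ elements and $3t$ sets.

**Scores.** Let $L$ be a large integer, and set
$$m=20t^2L,\qquad X=3m+1,\qquad Y=3m+4.$$
The three groups have scores $Y$, $-(X+Y+XY)$ and $X$. A set with count vector $x$ has total score
$$e(x)=Y(x_1-x_2)+X(x_3-x_2)-XYx_2.$$
In particular,
$$e(x)\equiv3(x_1-x_2)\pmod X,\qquad e(x)\equiv-3(x_3-x_2)\pmod Y.\tag{11}$$
The vectors $v_A=(X+1,1,1)$ and $v_B=(1,1,Y+1)$ have score $0$. Together they contain $\Lambda=X+Y+6$ points.

Let $N=200t^2L\Lambda$. We require the average score of each cluster to lie in $[0,1/N]$. We also set $\alpha_i=1/n$ and $\beta_i=1$, so each cluster must contain every group.

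**The metric.** Create a *hub* for each pair $(S,u)$ consisting of a set $S$ and an element $u\in S$. A *wire* between two hubs is a path of unit edges with $L$ interior nodes. Connect the three hubs of each set by two *$A$-wires*, and the three hubs of each element by two *$B$-wires*. We use the shortest-path metric, and let $k=9t+12tL$ be the number of nodes.

**The points.** We place the following count vectors:

- $2t\,v_A$ at each interior node of an $A$-wire, and $2t\,v_B$ at each interior node of a $B$-wire;
- $300t^2L\,(v_A+v_B)$ at each hub, which is $3N/2$ points;
- an extra $(0,0,m+1)$ at one hub of each element;
- an extra $t\cdot(2,1,1)$ at one arbitrary hub.

The wire points and the extra points number at most $13t^2L\Lambda<N/2$ in total.

▶ **Lemma 13.** *If there is an exact cover, there is a feasible clustering of radius at most $1$.*

**Proof.** Open a center at every node. To transfer points of a group along a wire, let each node pass that many of its own points to the next node. This leaves the interior counts unchanged. We make three kinds of transfers.

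1. For each element $u$, move its extra $(0,0,m+1)$ along its $B$-wires to the hub $(S,u)$, where $S$ is the set that covers $u$.
2. Move one copy of $(2,1,1)$ along a simple path to one hub of each of the $t$ sets in the cover.
3. Move $m$ points of group 1 to that hub from each of the other two hubs of the set, along its $A$-wires.

An $A$-wire carries at most $(2t+2m,t,t)$, and a $B$-wire carries at most $(2t,t,t+m+1)$. Each node has enough points of its own for this, so every point moves at most one step. Every hub keeps more than $N$ points, including some from each group.

The interior nodes, and the hubs of sets outside the cover, end with score $0$. Each hub of a set in the cover ends with its base vector plus either $(-m,0,m+1)$ or $(2m+2,1,m+2)$. Both vectors have score $X(m+1)-Ym=1$. So all average scores lie in $[0,1/N]$. ◀

▶ **Lemma 14.** *If there is a feasible clustering of radius less than $L/2$, there is an exact cover.*

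**Proof.** Assign each cluster to a hub nearest to its center. Let $C_h$ be the union of the clusters assigned to hub $h$. All points of $C_h$ are at distance less than $L+1$ from $h$. Thus $C_h$ consists of all points at $h$ and some points on the wires incident to $h$. By mergeability, $C_h$ is feasible. Since $|C_h|<2N$, its total score is $0$ or $1$.

Fix a set $S$. Let $x$ be the count vector of the union of $C_h$ over its three hubs, so that $0\le e(x)\le3$. This union contains those hubs and both $A$-wires of $S$ entirely, together with some points of $B$-wires. All $B$-wires together hold $12t^2L$ points of each of groups 1 and 2. Allowing for the extra points, we get
$$x_1-x_2\equiv z\pmod X\quad\text{with }|z|\le13t^2L.$$
By (11), $e(x)\equiv3z\pmod X$. As $|e(x)-3z|<X$, we have $e(x)=3z$. So the three hubs of $S$ all have score $0$ or all have score $1$.

Now fix an element $u$, and let $x$ be the count vector of the union over its three hubs. The same argument, with the two wire types exchanged, gives
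$$x_3-x_2\equiv m+1+z\pmod Y\quad\text{with }|z|\le12t^2L.$$
By (11), $e(x)\equiv1-3z\pmod Y$, and hence $e(x)=1-3z$. Since $0\le e(x)\le3$, exactly one hub of $u$ has score $1$.

The sets whose hubs have score $1$ therefore form an exact cover. ◀

The instance has $k=O(tL)$ and $n=O(t^5L^2)$. Take $L=t^c$ for a sufficiently large constant $c=c(\epsilon)$. The construction takes polynomial time, and for large $t$ the gap $L/2$ exceeds both $k^{1-\epsilon}$ and $n^{1/2-\epsilon}$. Lemmas 13 and 14 now give the result.

▶ **Theorem 2 (restated).** *Unless P = NP, Fair $k$-Center with three disjoint groups, positive lower bounds and one additional interval constraint on the average score has no polynomial-time $k^{1-\epsilon}$- or $n^{1/2-\epsilon}$-approximation.*
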